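# Optimal Transfer Regret for Linear Transition Models from the Spectrum of the Task Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and Pacchiano (2022) bound the transfer regret in MDPs with a linear transition core through the total variance of the task distribution. We replace the variance by the whole covariance spectrum and find the optimal rate. Let $\tau_k$ be the variance outside the top $k$ principal directions. For normalised features and $N$ episodes of length $H$, the rate is
$$\min_k\{kH\sqrt N+NH^2\sqrt{\tau_k}\},$$
capped at $NH$ and up to logarithms. We prove an oracle upper bound and a matching lower bound for every spectrum and every $N$. A learner that knows nothing about the distribution attains this rate, up to an additive $H\sqrt N$, from $\tilde O(p^3)$ training tasks, where $p$ is the number of parameters. No coverage, eigengap or low-rank assumption is used. Each training task must last at least $N$ episodes, and at least polynomially many. Under the same length condition we determine, up to a lower-order term, the minimax transfer regret for a given variance and number of training tasks.

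## 1 Introduction

A meta learner uses a sample of related tasks to lower its regret on a new one. How much it can gain depends on how the tasks vary. In MDPs with a linear transition model each task is a $d\times d'$ matrix, so this variation can be described by moments.

Müller and Pacchiano (2022) regularise towards a bias matrix and obtain a bound in terms of the total variance around it. Their bound gives a polynomial gain over independent task RL (ITRL) only when the tasks are so close that adaptation is unnecessary. If the tasks vary widely in even one direction, it pays for all $dd'$ directions. Their estimates of the bias also depend on the smallest eigenvalues of feature matrices. A learner cannot control these, since the reachable features depend on the task. We therefore ask:

*What transfer regret does the covariance of the tasks permit, and can it be reached without knowing the distribution or assuming coverage?*

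Section 4 answers the first part with matching bounds. Section 5 removes the oracle with two estimators. One learns the mean at the optimal rate in the number of tasks. The other learns enough of the covariance to compete with the oracle, although the covariance need not be identifiable.

## 2 Related Work

The model is due to Yang and Wang (2020). It is a linear mixture MDP of dimension $p\le dd'$, for which Zhou and Gu (2022) give the optimal single-task rate $\tilde O(pH\sqrt N)$. Li and Luo (2024) bound the Bayesian regret of posterior sampling through log-determinants of the prior covariance. They need the prior, and their bound keeps the square root of the ambient dimension. Zhang and Sinclair (2026) transfer offline data from a nearby linear mixture MDP, with a gain that depends on coverage.

In linear bandits, Cella et al. (2020) learn a bias. The closest work to ours is Bilaj et al. (2024), who regularise towards an affine subspace, as we do. The tail term in their oracle bound is $\sqrt N(p-k)\log(1+N\sqrt{\tau_k}/(p-k))$. Its dimension-free form is $N^{3/2}\sqrt{\tau_k}$, against our $N\sqrt{\tau_k}$. Their learned version needs an eigengap and a minimum design eigenvalue, and it retains the single-task estimation error. Duong et al. (2026) learn an exact subspace without task diversity, for ellipsoidal action sets.

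We borrow several techniques:

- value-targeted regression (Ayoub et al., 2020);
- one averaged Bellman-error measurement per policy (Jiang et al., 2017);
- maximising value minus loss (Liu et al., 2023);
- squared values to control variances (as in Zhou and Gu, 2022);
- Hellinger changes of measure (Foster et al., 2021);
- log-determinant design (Kiefer and Wolfowitz, 1960);
- products of two independent estimates per task (Kong et al., 2020).

The lower bound adapts the hard instance of Zhou et al. (2021).

## 3 Background

We write $\|x\|_A^2=x^\top Ax$. The symbol $\lesssim$ hides an absolute constant, and $C,C_0,C_1,\dots$ are sufficiently large absolute constants.

### 3.1 RL in MDPs with linear transitions

All tasks share finite state and action sets, a known reward $r\in[0,1]$, a start state $s_0$ and a horizon $H$. We write $z=(s,a)$, so an episode is $z_1,\dots,z_H,s_{H+1}$. Policies are deterministic and Markov. A task with core $M\in\mathbb R^{d\times d'}$ has transitions $\phi(z)^\top M\psi(s')$, with known features $\phi,\psi$.

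**Assumption 3.1.** For all $z$ and $f$, $\|\phi(z)\|^2\le C_\phi$ and $\|\sum_s\psi(s)f(s)\|\le C_\psi\|f\|_\infty$. All cores satisfy $\|M\|_F^2\le C_Md$.

These are three of the four regularity conditions of Müller and Pacchiano. Put $\kappa=C_\psi\sqrt{C_\phi}$ and $B=1+2\kappa\sqrt{C_Md}$.

The cores that satisfy the norm bound and define transition kernels form a compact convex set. Let $p\ge1$ be its dimension and $M_0$ one of its elements. Identify $M$ with the orthonormal coordinates $\theta\in\mathbb R^p$ of $\kappa(M-M_0)$. The resulting set $\Theta$ contains $0$ and has diameter at most $B$. The expectation of $f$ at the next state is
$$P_\theta f(z)=P_0f(z)+\langle\varphi_f(z),\theta\rangle,\qquad \|\varphi_f(z)\|\le\|f\|_\infty, \tag{1}$$
where $\varphi_f$ is known and linear in $f$. For any $\vartheta\in\mathbb R^p$, (1) defines a signed kernel $P_\vartheta$ of total mass one. Our upper bounds use only this representation, so they also hold for linear mixture MDPs.

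The learner meets $G$ training tasks in turn, for $K\ge N$ episodes each, and then a test task for $N$ episodes. Müller and Pacchiano take $K=N$. All tasks are independent draws from $\mathcal T$. The transfer regret $\mathrm{Mtr}$ is the expected regret on the test task. Let $\iota=\log(8pHBKG)$, with $K=N$ and $G=1$ when there is no training. The notation $\tilde O$ hides powers of $\iota$.

From now on rewards and values are divided by $H$. Thus an episode has return $R\in[0,1]$, the optimal value is $V_\theta^*\in[0,1]$, and
$$\mathrm{Reg}_n=\sum_{i\le n}(V_\theta^*-R_i),\qquad \mathrm{Mtr}=H\,\mathbb E\,\mathrm{Reg}_N .$$

For a bias matrix $W$, let $\tau_k(W)$ be the sum of all but the $k$ largest eigenvalues of $\mathbb E[\mathrm{vec}(M-W)\mathrm{vec}(M-W)^\top]$. In particular $\tau_0(W)=\mathrm{Var}_W:=\mathbb E\|M-W\|_F^2$. Define
$$\Phi_k(W)=kH\sqrt N+\kappa NH^2\sqrt{\tau_k(W)} .$$
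We drop $W$ when it is the mean core.

### 3.2 The bound of BUC-MatrixRL

Let $T=NH$ and $D=1+TC_\phi/(\lambda d)$, where $\lambda$ is a regularisation strength. Theorem 4.3 of Müller and Pacchiano states
$$\mathrm{Mtr}\lesssim C_\psi H\sqrt{(4+C_\phi/\lambda)\,Td\log D}\,\Big(C_\psi'\sqrt{dd'\log(TD)}+\sqrt{\lambda\mathrm{Var}_W}\Big). \tag{2}$$
Their fourth regularity constant $C_\psi'$ always satisfies $C_\psi C_\psi'\gtrsim\sqrt{d'}$ (Appendix A). If $D\ge2$, the first term of (2) is therefore $\gtrsim\sqrt H\,\Phi_{dd'}(W)$. If $D<2$, the second is $\gtrsim\Phi_0(W)$. So for every $\lambda$, the right side of (2) is at least of order $\min\{\Phi_0(W),\sqrt H\,\Phi_{dd'}(W)\}$.

### 3.3 Planning with an arbitrary core

A learned core need not define a valid kernel, so we plan with clipping. For $\vartheta\in\mathbb R^p$ set $V_{H+1}=0$ and
$$V_h(s)=\mathrm{clip}_{[0,1]}\max_a\{r(s,a)+P_\vartheta V_{h+1}(s,a)\}.$$
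Let $\pi_\vartheta$ take the maximising actions, and let $v(\vartheta)=V_1(s_0)$. Along an episode define $g_h(\cdot)=r(z_h)+V_{h+1}(\cdot)-V_h(s_h)$.

**Lemma 3.2 (Pathwise lemma).** Consider any episode played with $\pi_\vartheta$. Let $\bar h$ be the first $h$ with $V_h(s_h)=0$, and let $Q=\sum_{h<\bar h}g_h(s_{h+1})^2$. For $\alpha\in[0,1/2]$ put
$$Z_h=\sum_{i<h}r(z_i)+V_h(s_h),\qquad f_h^\alpha=-(1+2\alpha Z_h)\,g_h\,\mathbf 1\{h<\bar h\}.$$
Then $\|f_h^\alpha\|_\infty\le6$, $P_\vartheta f_h^\alpha(z_h)\le0$, $\sum_hf_h^\alpha(s_{h+1})^2\le9Q$, and
$$\sum_hf_h^\alpha(s_{h+1})\ge v(\vartheta)-R+\alpha(Q-1).$$

The term $\alpha Q$ pays for the noise of the measurement on the left. This gives the optimal dependence on $H$ without estimating conditional variances. All proofs are in the supplementary material.

## 4 Spectral MatrixRL with oracle access

The algorithm regularises weakly along $k$ chosen directions and strongly along all others.

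> **Algorithm 1 (Spectral MatrixRL).**
>
> **Input:** $N$, a bias $w\in\mathbb R^p$, a matrix $U\in\mathbb R^{p\times k}$ with $k\ge1$ orthonormal columns, a threshold $\rho$.
>
> Set $\Gamma=\frac{k}{NH^2}I+B^2UU^\top$ and $L_1(\vartheta)=\|\vartheta-w\|^2_{\Gamma^{-1}}$.
>
> For epochs $j=1,2,\dots$, until $N$ episodes have been played:
>
> 1. Let $\vartheta_j$ maximise $v(\vartheta)-L_j(\vartheta)/\rho$ over $\mathbb R^p$. Let $u_j$ be the maximum.
> 2. Play $\pi_{\vartheta_j}$ until the sum of $u_j-R$ over the epoch reaches $\rho$. This takes $m_j\ge\rho$ episodes, since $u_j\le1$.
> 3. Apply Lemma 3.2 to each of these episodes with $\alpha_j=\rho/(2m_j)$. Let $Q_j$ be the total of their $Q$'s and $b_j=\sqrt{m_j+Q_j}$. Summing over all steps of the epoch, set
> $$e_j(\vartheta)=b_j^{-1}\sum\big(f_h^{\alpha_j}(s_{h+1})-P_\vartheta f_h^{\alpha_j}(z_h)\big),\qquad L_{j+1}=L_j+e_j^2 .$$

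### 4.1 Analysis of Spectral MatrixRL

Errors in directions that no policy can reach should cost nothing. The following seminorm expresses this.

**Definition.** For $\theta\in\Theta$ and $\delta\in\mathbb R^p$, let $|\delta|_\theta$ be the infimum of all $t$ for which there are functions $\mathsf x,\mathsf y\ge0$ with two properties. First, for all $z$ and $f$,
$$|\langle\varphi_f(z),\delta\rangle|\le\mathsf x(z)\sqrt{P_\theta f^2(z)+\|f\|_\infty^2/H}+\mathsf y(z)\|f\|_\infty. \tag{3}$$
Second, under every policy in task $\theta$, the sums $X=\sum_h\mathsf x(z_h)^2$ and $Y=\sum_h\mathsf y(z_h)$ satisfy
$$\mathbb EX\le t^2/N,\qquad \mathbb EY\le tN^{-3/4},\qquad \mathbb EY^2\le t^2N^{-1/2}. \tag{4}$$

Minkowski's inequality shows that this is a seminorm. The choice $\mathsf x=\sqrt H\|\delta\|$, $\mathsf y=0$ gives
$$|\delta|_\theta\le H\sqrt N\|\delta\|. \tag{5}$$

**Lemma 4.1.** For all $\theta\in\Theta$ and $\vartheta\in\mathbb R^p$, both $V_\theta^*-v(\vartheta)$ and $v(\vartheta)-V_\theta^{\pi_\vartheta}$ are at most $15|\theta-\vartheta|_\theta/\sqrt N$.

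**Theorem 4.2 (Regret of Spectral MatrixRL).** Let $\rho\ge C_0\sqrt{N\iota}$. On every task $\theta$,
$$\mathbb E\max_{0\le n\le N}\mathrm{Reg}_n\lesssim k\iota\rho+\frac N\rho\,c(\theta),\qquad c(\theta)=\inf_{\vartheta\in\mathbb R^p}\big\{\|\vartheta-w\|_{\Gamma^{-1}}^2+|\theta-\vartheta|_\theta^2\big\}.$$
Moreover, with probability at least $1-e^{-\iota}$, $\max_n\mathrm{Reg}_n\lesssim k\iota\rho+\frac N\rho\|\theta-w\|^2_{\Gamma^{-1}}$.

We use the name ITRL for the choice $w=0$, $U=I$, $\rho=C_0\sqrt{N\iota}$. It has $\mathrm{Reg}_N\lesssim p\iota^{3/2}\sqrt N$ with probability $1-e^{-\iota}$, which is the known single-task rate.

### 4.2 Meta transfer regret bound

**Theorem 4.3 (Oracle transfer regret).** Let $\mathcal T$, $W$ and $N$ be arbitrary. A learner given $W$ and the second moment matrix of $\mathrm{vec}(M-W)$ achieves
$$\mathrm{Mtr}\lesssim\iota^{3/2}\min_{k\ge0}\Big\{kH\sqrt N+\kappa NH^2\sqrt{\tau_k(W)}\Big\}.$$

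Some cases show the gain.

1. By Section 3.2, the endpoints $k=0$ and $k=dd'$ already imply (2), up to logarithms. The second endpoint saves a factor $\sqrt H$.
2. If the tasks lie in a $k$-dimensional affine space, the regret is $\tilde O(kH\sqrt N)$, however large their variance.
3. If $\kappa\lesssim1$ and $\tau_k\lesssim k^{-2a}$, the regret is $\tilde O\big((H\sqrt N)^{(2+a)/(1+a)}\big)$. Under exponential decay it is $\tilde O(H\sqrt N)$. The dimensions enter only through logarithms.

**Theorem 4.4 (Lower bounds).** Let $d\ge3$ and $H\ge2$. There are features with $d'=2$, $\kappa=2$ and $C_M=1$ for which the following holds for all $N$ and $G$.

(a) Let $\lambda_1\ge\dots\ge\lambda_{d-2}\ge0$, and compute $\Phi_k$ with $\tau_k=\sum_{i>k}\lambda_i$. There is a $\mathcal T$ whose nonzero covariance eigenvalues are at most the respective $\lambda_i$, such that every learner, even one that knows $\mathcal T$, has
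$$\mathrm{Mtr}\gtrsim\min\{NH,\ \min\nolimits_k\Phi_k\}.$$

(b) Let $K=N$. For every learner and every $\sigma\ge0$ there is a $\mathcal T$ with $\mathrm{Var}\le\sigma^2$ and
$$\mathrm{Mtr}\gtrsim\min\Big\{NH,\ dH\sqrt N,\ NH^2\sigma+dH\sqrt{N/(G+1)}\Big\}.$$

## 5 Meta learning with Spectral MatrixRL

We now remove the oracle. Throughout this section we assume
$$K\ge\max\{N,\ (pHB\iota)^{C_2}\}. \tag{6}$$
This includes $K=N$ once $N$ exceeds a polynomial threshold. Each training task is explored and reduced to a summary. Put $\beta=C_1p\iota$.

**Proposition 5.1 (Task summary).** There is a procedure that spends $K$ episodes on a task $\theta$ and returns a matrix $\Lambda\succ0$ and two estimates $\hat\theta,\hat\theta'$ with the following properties. There are a $\sigma$-field $\mathcal H$, which determines $\theta$ and $\Lambda$, and random vectors $\xi,\xi'$ such that:

(i) Given $\mathcal H$, the vectors $\xi,\xi'$ are independent and centred. Each has covariance $\preceq\beta\Lambda^{-1}$ and $\Lambda$-norm at most $\beta$.

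(ii) Given $\theta$, with probability at least $1-e^{-\iota}$,
$$\|\hat\theta-\theta-\xi\|_\Lambda,\ \|\hat\theta'-\theta-\xi'\|_\Lambda\le K^{-1/25},\qquad\text{and}\qquad|\delta|_\theta\le\|\delta\|_\Lambda\ \text{ for all }\delta .$$

The matrix $\Lambda$ depends on the task and may be nearly singular. The last inequality takes the place of a coverage assumption: a direction that was measured poorly has little effect on that task.

### 5.1 Weighted averaging: an estimator of the mean

Let $(\Lambda_g,\hat\theta_g,\hat\theta_g')$ be the summary of training task $g$. Put
$$\Omega_g=\Big(\Lambda_g^{-1}+\frac{I}{NH^2}\Big)^{-1},\qquad \hat w=\Big(\sum_g\Omega_g\Big)^{-1}\sum_g\Omega_g\hat\theta_g .$$

**Theorem 5.2.** Under (6), for every $\mathcal T$ and $G\ge1$, playing $\pi_{\hat w}$ on the test task gives
$$\mathrm{Mtr}\lesssim\kappa NH^2\sqrt{\mathrm{Var}}+pH\sqrt{N\iota/G}+H\sqrt N\,K^{-1/25}.$$

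For $K=N$, the better of this learner and ITRL matches Theorem 4.4(b), where $p\le2d$, up to logarithms and the term $HN^{0.46}$.

### 5.2 Cross products: an estimator of the principal directions

When $K=N$, the noise $\|\xi\|_\Lambda^2$ in one estimate can be of order $p^2$. Theorem 4.2 can only afford an error of order $k$. Multiplying two independent estimates removes the mean of this noise.

A *candidate* is a triple $\chi=(k,w,U)$, where

- $1\le k\le p$;
- $w$ lies in a minimal $1/(H\sqrt N)$-net of $\Theta$;
- $U$ lies in a minimal $1/(BH\sqrt N)$-net, in operator norm, of the $p\times k$ matrices with orthonormal columns.

With $\Gamma$ as in Algorithm 1, define
$$\hat\mu_\chi=\frac1G\sum_g\min\Big\{25\beta^2,\ (\hat\theta_g-w)^\top(\Lambda_g^{-1}+\Gamma)^{-1}(\hat\theta_g'-w)\Big\},\qquad \hat c_\chi=\max\{\hat\mu_\chi,0\}+4k .$$

> **Algorithm 2 (Meta test).** Choose $\chi$ to minimise $k\hat c_\chi$. Set $\rho=C_0\sqrt{N\iota\hat c_\chi/k}$, $n_0=\lceil\rho^2/(p^2\iota)\rceil$ and $\Delta=C_3N\beta^2/\rho$. Until $N$ episodes have been played:
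>
> 1. Run ITRL for $\min\{n_0,N\}$ episodes, tuned to that length. Let $\hat v$ be the mean return.
> 2. Run Algorithm 1 with input $(N,w,U,\rho)$ until the sum of $\hat v-R$ over this stage reaches $2\Delta$.
> 3. Run ITRL on the remaining episodes.

Stages 1 and 3 limit the cost of rare tasks that were absent from training.

**Theorem 5.3 (Transfer regret without an oracle).** Assume (6) and $G\ge C_4p^3\iota^3$. For every task distribution, Algorithm 2 achieves
$$\mathrm{Mtr}\lesssim\iota^{3/2}\min_{k\ge1}\Big\{kH\sqrt N+\kappa NH^2\sqrt{\tau_k}\Big\}.$$

Since $\Phi_1\le\Phi_0+H\sqrt N$, this is the oracle rate up to an additive $\tilde O(H\sqrt N)$.

### 5.3 ITRL vs meta RL

ITRL costs $\tilde O(pH\sqrt N)$. If only the variance is constrained, Theorem 4.4(b) shows that meta learning can gain more than a constant factor only when $\sigma\lesssim d/(H\sqrt N)$. Theorem 5.3 gives a gain whenever $\kappa\sqrt{\tau_k}\ll p/(H\sqrt N)$ for some $k\ll p$, ignoring logarithms. The required number of tasks depends on $N$ and $H$ only logarithmically. By comparison, the bounds for learned biases in Theorems 5.1 and 5.2 of Müller and Pacchiano are $\gtrsim dd'H^{3/2}\sqrt N$ for every $G$.

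## 6 Discussion

The covariance spectrum determines the worst-case transfer regret up to logarithms. This rate can be learned, up to an additive $H\sqrt N$, even when the reachable features change from task to task.

Four limitations remain.

- Section 5 needs condition (6), whose exponent is large and has not been optimised. Its training phase is pure exploration.
- For $K=N$, Theorem 4.4(b) with $\sigma=0$ shows that the guarantee of Theorem 5.3 requires about $p^2$ tasks. We use $\tilde O(p^3)$.
- The lower bounds use $d'=2$ and exponentially many actions. They do not exclude better rates for few actions or other shapes of the core.
- The results are statistical. We do not claim that the algorithms run in polynomial time.

---

# Supplementary Material

Appendix A collects useful lemmas. Appendix B analyses Algorithm 1, and Appendix C proves the lower bounds. Appendix D constructs the task summary. Appendices E and F treat the two estimators.

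## A Useful lemmas

**Proof of Lemma 3.2.** We have $Z_h\in[0,2]$ and $\|g_h\|_\infty\le2$, and the weights $1+2\alpha Z_h$ lie in $[1,3]$. This gives the two size bounds. For $h<\bar h$, clipping has not raised $V_h(s_h)$, so $P_\vartheta g_h(z_h)\ge0$.

Next, $g_h(s_{h+1})=Z_{h+1}-Z_h$. Expanding squares gives, for any $c$,
$$2\sum_{h<\bar h}(c-Z_h)(Z_{h+1}-Z_h)=Q+(c-Z_1)^2-(c-Z_{\bar h})^2. \tag{7}$$
Take $c=0$, and use $Z_1=v(\vartheta)$ and $0\le Z_{\bar h}\le R\le1$. ∎

**Proof of Lemma 4.1.** Fix $t>|\theta-\vartheta|_\theta$ and corresponding $\mathsf x,\mathsf y$. By (3), every function $u$ satisfies, at every $z$,
$$P_\theta u\le P_\vartheta u+P_\theta u^2+\|u\|_\infty^2/H+\mathsf x^2/4+\mathsf y\|u\|_\infty. \tag{8}$$
Let $f_h$ be predictable functions with $P_\vartheta f_h(z_h)\le0$, $\|f_h\|_\infty\le6$ and $\sum_hf_h(s_{h+1})^2\le9Q$. Applying (8) to $u=\alpha f_h/9$ and using (4),
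$$\mathbb E\sum_hf_h(s_{h+1})\le\alpha\,\mathbb EQ+4\alpha+\frac{9t^2}{4\alpha N}+\frac{6t}{\sqrt N}. \tag{9}$$
For the second difference, play $\pi_\vartheta$ and take $f_h=f_h^\alpha$ from Lemma 3.2.

For the first, play an optimal policy of $\theta$. Now let $\bar h$ be the first $h$ with $V_h(s_h)=1$, or $H+1$ if there is none, and define $Q$ with this $\bar h$. Take
$$f_h=(1+2\alpha(2-Z_h))\,g_h\mathbf 1\{h<\bar h\}.$$
For $h<\bar h$, clipping has not lowered $V_h(s_h)$, so $P_\vartheta f_h(z_h)\le0$. Also $Z_{\bar h}\ge R$. Hence (7) with $c=2$ gives $\sum_hf_h(s_{h+1})\ge R-v(\vartheta)+\alpha(Q-4)$.

In both cases (9) bounds the difference by $8\alpha+9t^2/(4\alpha N)+6t/\sqrt N$ for $0<\alpha\le1/2$. For larger $\alpha$ this bound is trivial. Optimise over $\alpha$. ∎

**Quadratic forms.** For $\Lambda,\Gamma\succ0$,
$$\|a\|^2_{(\Lambda^{-1}+\Gamma)^{-1}}=\min_\delta\big\{\|\delta\|_\Lambda^2+\|a-\delta\|^2_{\Gamma^{-1}}\big\}. \tag{10}$$

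**Hellinger distance.** Let $\mathsf h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, and let $\mathbb P_\theta^\pi$ be the law of an episode. We use three facts.

(H1) If $0\le X\le b$, then $|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_{P'}X}|\le\sqrt b\,\mathsf h(P,P')$. This is Minkowski's inequality.

(H2) Put $a_h=\mathbb E_\theta^\pi\,\mathsf h^2(P_\theta(\cdot|z_h),P_{\theta'}(\cdot|z_h))$. Then
$$\tfrac14\max_ha_h\le\mathsf h^2(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)\le H\sum_ha_h .$$
For the right side, consider the laws that use $\theta$ for the first $h$ transitions and $\theta'$ afterwards. Consecutive ones are at distance $\sqrt{a_h}$. For the left side, let $\mu,\mu'$ be the two laws of $z_h$. Then $\sqrt{a_h}\le\mathsf h(\mu\otimes P_\theta,\mu'\otimes P_{\theta'})+\mathsf h(\mu',\mu)$, and data processing applies to both terms.

(H3) (Birgé, 2006.) Let $\mathcal Q$ be a finite family of laws. Given $n$ independent samples from any law $P$, there is an estimator $\hat P$ such that, with probability at least $1-q$,
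$$\mathsf h^2(P,\hat P)\lesssim\min_{P'\in\mathcal Q}\mathsf h^2(P,P')+\log(2|\mathcal Q|/q)/n .$$

**The constant $C_\psi'$.** In (2), $C_\psi'$ bounds $\|K_\psi^{-1}\psi(s)\|$, where $K_\psi=\sum_s\psi(s)\psi(s)^\top$. For a standard Gaussian vector $g$,
$$d'=\sum_s\psi(s)^\top K_\psi^{-1}\psi(s)\le C_\psi'\sum_s\|\psi(s)\|=C_\psi'\sqrt{\pi/2}\;\mathbb E\sum_s|\langle\psi(s),g\rangle|\le C_\psi'C_\psi\sqrt{\pi d'/2}.$$

## B Analysing the regret of Spectral MatrixRL

### B.1 Proof of Theorem 4.2

Fix $\vartheta$, a number $t>|\theta-\vartheta|_\theta$, and corresponding $\mathsf x,\mathsf y$. Let $\mathcal X_j,\mathcal Y_j$ be the totals of $X,Y$ over epoch $j$, and $\mathcal X,\mathcal Y$ their totals over all episodes. By (4) and conditioning, $\mathbb E\mathcal X\le t^2$ and $\mathbb E\mathcal Y^2\le2t^2\sqrt N$. Hence
$$\mathcal E:=L_1(\vartheta)+\mathcal X+\mathcal Y^2/\rho\quad\text{satisfies}\quad\mathbb E\,\mathcal E\le L_1(\vartheta)+3t^2 .$$
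We show that with probability at least $1-e^{-\iota}$,
$$\max_n\mathrm{Reg}_n\lesssim k\iota\rho+\tfrac N\rho(\mathcal E+t^2). \tag{11}$$
This gives the first claim. The choice $\vartheta=\theta$, $\mathsf x=\mathsf y=0$, $t=0$ gives the second.

If $\mathcal X>\rho/2$, then (11) follows from $\mathrm{Reg}_n\le N$. So consider outcomes with $\mathcal X\le\rho/2$. Let $J$ be the number of completed epochs, and let $\bar L=L_{J+1}(\vartheta)$.

**Step 1: $\vartheta$ has small loss.** For $|u|\le1/4$ we have $e^{u-3u^2}\le1+u-u^2$. By (8), whenever $\|u\|_\infty\le1/4$,
$$P_\theta\,e^{u-3u^2}\le\exp\big(P_\vartheta u+\|u\|_\infty^2/H+\mathsf x^2/4+\mathsf y\|u\|_\infty\big).$$
Apply this to the predictable functions $u=\pm\eta f_h^\alpha$, with $\alpha\in\{0,1/2\}$ and $\eta=2^{-i}/24$, $0\le i\le\log_2(5NH)$. Each choice and each starting episode yields a nonnegative supermartingale. By Ville's inequality and a union bound, with probability $1-e^{-\iota}$, every completed epoch and every such $\alpha,\eta$ satisfy
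$$\Big|\sum\big(f_h^\alpha(s_{h+1})-P_\vartheta f_h^\alpha(z_h)\big)\Big|\le27\eta Q_j+36\eta m_j+\frac{\mathcal X_j+C\iota}{\eta}+6\mathcal Y_j .$$
The sum is affine in $\alpha$, so the bound also holds at the data-dependent value $\alpha_j\in[0,1/2]$.

If an epoch is completed then $\rho\le N$, so $\rho\ge C_0^2\iota$. Thus $\mathcal X_j+\iota\le\rho\le b_j^2\le5NH$. Some $\eta$ in the grid is therefore within a factor two of $\sqrt{\mathcal X_j+\iota}/(24b_j)$. It gives $e_j(\vartheta)^2\lesssim\mathcal X_j+\iota+\mathcal Y_j^2/\rho$. Summing,
$$\bar L\lesssim\mathcal E+J\iota. \tag{12}$$

**Step 2: there are few epochs.** In a completed epoch, $\sum(u_j-R)\ge\rho=2\alpha_jm_j$. Also $v(\vartheta_j)=u_j+L_j(\vartheta_j)/\rho$. Lemma 3.2 gives
$$b_je_j(\vartheta_j)\ge m_jL_j(\vartheta_j)/\rho+\alpha_jb_j^2 .$$
Divide by $b_j$, square, and keep the cross term and the last term:
$$e_j(\vartheta_j)^2\ge L_j(\vartheta_j)+\rho^2/(4m_j). \tag{13}$$

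Let $x_j$ be the gradient of the affine function $e_j$, and put $A_j=\Gamma^{-1}+\sum_{i<j}x_ix_i^\top$. The loss $L_j$ is the squared norm of an affine map whose linear part has Gram matrix $A_j$. Hence
$$\|\vartheta_j-\vartheta\|_{A_j}\le\sqrt{L_j(\vartheta_j)}+\sqrt{L_j(\vartheta)}.$$

If $\|x_j\|^2_{A_j^{-1}}\le1/3$, it follows that $e_j(\vartheta_j)^2\le3e_j(\vartheta)^2+L_j(\vartheta)+L_j(\vartheta_j)$. With (13) this gives $\rho^2\le12m_j\bar L$. There are at most $12N\bar L/\rho^2$ such epochs.

Every other epoch multiplies $\det A_j$ by at least $4/3$. Let $S=\sum_{j\le J}x_jx_j^\top$. By (1), $\|x_j\|^2\le36H^2m_j$, so $\operatorname{tr}S\le36NH^2$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Therefore
$$\log\frac{\det A_{J+1}}{\det A_1}=\log\det(I+S^{1/2}\Gamma S^{1/2})\le\frac{k\operatorname{tr}S}{NH^2}+\log\det(I_k+B^2U^\top SU)\lesssim k\iota .$$
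With (12), $J\lesssim k\iota+N(\mathcal E+J\iota)/\rho^2$. Since $\rho^2\ge C_0^2N\iota$ with $C_0$ large,
$$J\lesssim k\iota+N\mathcal E/\rho^2. \tag{14}$$

**Step 3: the regret.** Lemma 4.1 and the choice of $\vartheta_j$ give $V_\theta^*-u_j\le15t/\sqrt N+\bar L/\rho$ for $j\le J+1$. Within an epoch, the running sum of $u_j-R$ never exceeds $\rho+1$. So for all $n$,
$$\mathrm{Reg}_n\le15t\sqrt N+N\bar L/\rho+(J+1)(\rho+1).$$
Insert (12), (14) and $t\sqrt N\le\rho+Nt^2/\rho$ to obtain (11). ∎

### B.2 Proof of Theorem 4.3

Let $w$ be the coordinates of the orthogonal projection of $W$ onto the affine hull of the valid cores. Projection does not increase any eigenvalue of the second moment matrix, and it leaves at most $p$ nonzero ones. So it suffices to treat $k\le p$.

For $k=0$, play $\pi_w$. Lemma 4.1 and (5) give $\mathrm{Mtr}\le30NH^2\,\mathbb E\|\theta-w\|\le30\Phi_0(W)$.

For $k\ge1$, let $U$ hold the top $k$ eigenvectors of $\mathbb E(\theta-w)(\theta-w)^\top$. We have
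$$\Gamma^{-1}\preceq B^{-2}UU^\top+\tfrac{NH^2}k(I-UU^\top). \tag{15}$$
Replace $w$ by $w'=w+UU^\top(\theta_1-w)$, for any fixed $\theta_1\in\Theta$. This leaves the component orthogonal to $U$ unchanged, and $\|U^\top(\theta-w')\|\le B$. Thus $\mathbb E\,c(\theta)\le1+NH^2\kappa^2\tau_k(W)/k$. Apply Theorem 4.2 with bias $w'$ and $\rho=C_0\sqrt{N\iota}+NH\kappa\sqrt{\tau_k(W)}/k$, and multiply by $H$. ∎

## C Proof of the lower bounds

**The instances.** Let $m=d-2$. There are two states: $s_0$, with unscaled reward $0$, and an absorbing state $s_+$, with unscaled reward $1$. The actions form a finite set of unit vectors in $\mathbb R^m$ with $\max_a\langle a,u\rangle\ge\frac34\|u\|$ for all $u$.

Let $\psi$ be the standard basis of $\mathbb R^2$, and let $\phi(s_0,a)=(1,0,a)$ and $\phi(s_+,a)=(0,1,0)$. For $\|u\|\le1/(4H)$, the core $M_u$ has rows $(1-\frac1{2H},\frac1{2H})$, $(0,1)$, and $(-u_i,u_i)$ for $i\le m$. Assumption 3.1 holds with $C_\phi=2$, $C_\psi=\sqrt2$ and $C_M=1$. Action $a$ leaves $s_0$ with probability $\frac1{2H}+\langle a,u\rangle\in[\frac1{4H},\frac3{4H}]$.

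Given the past episodes and the learner's random seed, let $a_h$ be the action it would take at step $h$ if still in $s_0$. Any policy stays in $s_0$ throughout with probability at least $(1-\frac3{4H})^H\ge\frac14$. So the unscaled optimal values of $s_+$ and $s_0$ at step $h+1$ differ by at least $(H-h)/4$. By the performance difference identity, the episode has unscaled expected regret at least
$$\tfrac1{16}\sum_h(H-h)\big(\max_a\langle a,u\rangle-\langle a_h,u\rangle\big). \tag{16}$$

**An information bound.** Draw $u_i=\pm b_i$ with independent uniform signs. Suppose the learner's data $\mathcal D$, including its seed, depend on $u$ through $n$ episodes. Let $u^{(i)}$ be $u$ with sign $i$ flipped. Conditioning also on the other signs, and using $\frac12\sum\frac{(P-P')^2}{P+P'}\le\mathsf h^2\le\mathrm{KL}$, gives
$$\mathbb E\big(\mathbb E[u_i|\mathcal D]\big)^2\le b_i^2\,\mathbb E\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(i)}}).$$
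A step with action $a$ contributes at most $8H(2a_ib_i)^2$ to this divergence. Summing over $i$ and over the $nH$ steps,
$$\mathbb E\|\mathbb E[u|\mathcal D]\|^2\le32nH^2\max_ib_i^4 .$$
Suppose that
$$\|b\|\le1/(4H)\qquad\text{and}\qquad128\,nH^2\max_ib_i^4\le\|b\|^2. \tag{17}$$
Then $\mathbb E\langle a_h,u\rangle\le\|b\|/2$. By (16), the regret over $N$ episodes is at least $NH^2\|b\|/256$.

**Part (a).** Let $\mathcal T$ be the law of $M_u$. The training data are independent of the test task, so $n=N$. Put
$$\epsilon=\frac1{H\sqrt N},\qquad \varrho=\min\Big\{\frac1H,\ \min_k(k\epsilon+\sqrt{\tau_k})\Big\}.$$
For $k=\#\{i:\lambda_i>\epsilon\varrho\}$, either $k\epsilon\ge\varrho/2$ or $\sqrt{\tau_k}\ge\varrho/2$. Hence
$$\sum_i\min\{\lambda_i,\epsilon\varrho\}=k\epsilon\varrho+\tau_k\ge\varrho^2/4 .$$
We can therefore choose $b_i^2\le\min\{\lambda_i,\epsilon\varrho\}/23^2$ with $\|b\|=\varrho/46$. Then (17) holds, and the covariance eigenvalues are $2b_i^2\le\lambda_i$. The regret is $\gtrsim NH^2\varrho$, as claimed.

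**Part (b).** Part (a) with $\lambda_i=\sigma^2/m$ gives $\mathrm{Mtr}\gtrsim\min\{NH,mH\sqrt N,NH^2\sigma\}$.

Alternatively, draw $u$ once and let $\mathcal T$ be the point mass at $M_u$. Then $n=(G+1)N$. Take all $b_i$ equal, with $\|b\|=\min\{1/(4H),\,m/(12H\sqrt n)\}$. Condition (17) holds, so some $u$ forces $\mathrm{Mtr}\gtrsim\min\{NH,mH\sqrt{N/(G+1)}\}$. The larger of the two bounds gives the claim. ∎

## D Constructing the task summary

We prove Proposition 5.1. Here $\mathsf P$ denotes any factor bounded by $(pHB\iota)^C$, with $C$ independent of $C_2$. For $C_2$ large, (6) makes each such factor at most $K^{1/100}$.

### D.1 A coarse model

**Lemma D.1.** From $K/3$ episodes one can compute $\tilde\theta\in\Theta$ such that, with probability at least $1-e^{-\iota}/2$,
$$\max_\pi\mathsf h^2(\mathbb P_\theta^\pi,\mathbb P_{\tilde\theta}^\pi)\le\epsilon:=Cp^4H^2\iota^2/K .$$

*Proof.* Use $J=\lceil2p\iota\rceil$ rounds of $\lfloor K/(3J)\rfloor$ episodes, starting from $\mathcal C_1=\Theta$. In round $j$, play the policy $\pi_j$ that maximises the Hellinger diameter of $\{\mathbb P^\pi_{\theta'}:\theta'\in\mathcal C_j\}$. Call this maximal diameter $D_j$.

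By (1), $\mathsf h^2(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)\le\|\mathbb P_\theta^\pi-\mathbb P_{\theta'}^\pi\|_1\le H\|\theta-\theta'\|$. Apply (H3) to a $1/(HK)$-net of $\Theta$. With the stated probability, every round estimates $\mathbb P_\theta^{\pi_j}$ within distance $\gamma$, where $\gamma^2=Cp^2\iota^2/K$. Let $\mathcal C_{j+1}$ keep those $\theta'\in\mathcal C_j$ whose law under $\pi_j$ is within $\gamma$ of the estimate. Output any point of $\mathcal C_{J+1}$, or $0$ if it is empty. On the good event, $\theta$ is never removed.

Write $\delta(z,s')=(P_{\theta+\delta}-P_\theta)(s'|z)$, which is linear in $\delta$. With $0/0=0$, define
$$F_\pi(\delta)=\mathbb E_\theta^\pi\sum_h\sum_{s'}\frac{\delta(z_h,s')^2}{P_\theta(s'|z_h)+|\delta(z_h,s')|}.$$
This function is even and convex. It satisfies $F_\pi(\delta)\le H\|\delta\|$, and $F_\pi(c\delta)\le c^2F_\pi(\delta)$ for $c\ge1$. If $\theta+\delta\in\Theta$, each summand is between $1/2$ and $4$ times $(\sqrt{P_{\theta+\delta}}-\sqrt{P_\theta})^2$. By (H2),
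$$F_\pi(\delta)/(16H)\le\mathsf h^2(\mathbb P_\theta^\pi,\mathbb P_{\theta+\delta}^\pi)\le2HF_\pi(\delta).$$
Put $a=64H\gamma^2$. Then $\mathcal C_j-\theta$ lies in the symmetric convex body
$$\mathcal K_j=\{\delta:\|\delta\|\le B,\ F_{\pi_i}(\delta)\le a\text{ for all }i<j\}.$$
Each $\mathcal K_j$ contains the ball of radius $1/K$.

Suppose $D_j^2>32p^2Ha$. Then some $\delta\in\mathcal K_j$ has $F_{\pi_j}(\delta)>4p^2a$, so $\delta/(2p)\notin\mathcal K_{j+1}$. By separation, there is a unit vector $u$ with $|\langle u,\cdot\rangle|\le t:=\langle u,\delta\rangle/(2p)$ on $\mathcal K_{j+1}$.

Let $s$ be the $(p-1)$-dimensional volume of $\mathcal K_{j+1}\cap u^\perp$. By Brunn's theorem this central section is the largest parallel section, so $\mathrm{vol}\,\mathcal K_{j+1}\le2ts$. The body $\mathcal K_j$ contains the double cone over this section with apexes $\pm\delta$, whose volume is $4ts$. So the volume halves in this round.

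This can happen at most $p\log_2(BK)<J$ times. Hence some round has $D_j^2\le32p^2Ha\le\epsilon$. Both $\theta$ and $\tilde\theta$ lie in that $\mathcal C_j$. ∎

Let $\mathcal H$ be generated by $\theta$ and the data used so far. If the conclusion of Lemma D.1 fails, set $\xi=\xi'=0$. From now on assume that it holds.

### D.2 A design computed in the coarse model

Let $m=\lceil K^{9/10}\rceil$ and $A_1=K^{-1/5}I$. Define
$$\mathcal F(z)=\{f:P_{\tilde\theta}f^2(z)+\|f\|_\infty^2/H\le1\}.$$
Given $A_i$, let $\omega_i(z)=\max_{f\in\mathcal F(z)}\|\varphi_f(z)\|_{A_i^{-1}}$. Let $f_{i,z}$ be a maximiser, scaled down if necessary so that $x_{i,z}=\varphi_{f_{i,z}}(z)$ has $A_i^{-1}$-norm $\min\{1,\omega_i(z)\}$. Let $\pi_i$ attain
$$c_i=\max_\pi\mathbb E_{\tilde\theta}^\pi\sum_h\min\{1,\omega_i(z_h)^2\},\qquad\text{and set}\qquad A_{i+1}=A_i+\mathbb E_{\tilde\theta}^{\pi_i}\sum_hx_{i,z_h}x_{i,z_h}^\top .$$
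Write $A=A_{m+1}$ and $\omega=\omega_{m+1}$.

The $c_i$ are nonincreasing, $\det A_{i+1}\ge(1+c_i)\det A_i$, and $\|x_{i,z}\|^2\le H$. So $m\log(1+c_{m+1})\lesssim p\iota$. By (6), this gives $c_{m+1}\lesssim p\iota/m$. By (H1), every policy in the true task satisfies
$$\mathbb E_\theta^\pi\sum_h\min\{1,\omega(z_h)^2\}\le2c_{m+1}+2H\epsilon\le C'p\iota/m, \tag{18}$$
for an absolute constant $C'\ge1$. The procedure returns
$$\Lambda=(3C'p\iota K/m)\,A\ \succeq\ K^{-1/10}I .$$

Call $z$ *bad* if $\omega(z)>1$ or $\mathsf h^2(P_\theta(\cdot|z),P_{\tilde\theta}(\cdot|z))>1/H$. By (18), (H2) and Markov's inequality, every policy makes at most $C'p\iota/m+4H^2\epsilon\le\mathsf PK^{-9/10}$ visits to bad pairs in expectation. At any other pair, (H1) gives
$$P_{\tilde\theta}f^2+\|f\|_\infty^2/H\le3\big(P_\theta f^2+\|f\|_\infty^2/H\big).$$
Hence, for any $\delta$, (3) holds with
$$\mathsf x(z)=\sqrt3\,\omega(z)\|\delta\|_A\mathbf 1\{z\text{ not bad}\},\qquad \mathsf y(z)=\|\delta\|\mathbf 1\{z\text{ bad}\}.$$
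Since $\|\delta\|\le K^{1/20}\|\delta\|_\Lambda$, we get
$$\mathbb EX\le\|\delta\|_\Lambda^2/K,\qquad\mathbb EY\le\mathsf PK^{-17/20}\|\delta\|_\Lambda,\qquad\mathbb EY^2\le\mathsf PK^{-4/5}\|\delta\|_\Lambda^2 .$$
As $K\ge N$, these imply (4) with $t=\|\delta\|_\Lambda$. This proves $|\delta|_\theta\le\|\delta\|_\Lambda$.

### D.3 Two nearly unbiased estimates

Each estimate uses its own batch of $n=\lfloor K/3\rfloor$ episodes. In each episode, draw $i$ uniformly from $\{1,\dots,m\}$ and play $\pi_i$. At step $h$, with $f=f_{i,z_h}$, record
$$x_h=x_{i,z_h},\qquad y_h=f(s_{h+1})-P_0f(z_h)=\langle x_h,\theta\rangle+\zeta_h .$$
The $\zeta_h$ are martingale differences with $|\zeta_h|\le2\sqrt H$. With sums over the whole batch, put
$$\hat A=A_1+\frac mn\sum x_hx_h^\top,\qquad\hat\theta=\hat A^{-1}\frac mn\sum x_hy_h,\qquad\tilde\xi=A^{-1}\frac mn\sum x_h\zeta_h .$$
Then
$$\hat\theta-\theta=\hat A^{-1}(A\tilde\xi-A_1\theta). \tag{19}$$
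Condition on $\mathcal H$, so that episodes are i.i.d. Use coordinates in which $A=I$. Then $\|x_h\|\le1$. Let $u$ be a unit vector.

*The matrix.* The variable $\sum_h\langle u,x_h\rangle^2$ lies in $[0,H]$. Its mean under $\tilde\theta$ is $u^\top(I-A_1)u/m\le1/m$. By (H1), its mean under $\theta$ differs by at most $2\sqrt{H\epsilon/m}+H\epsilon$. Thus $\|\mathbb E\hat A-I\|\le\mathsf PK^{-1/20}$.

For one episode, each entry of $m\sum_hx_hx_h^\top$ is bounded by $mH$ and has second moment $\lesssim mH$. Bernstein's inequality, applied entrywise, gives $\|\hat A-I\|\le\mathsf PK^{-1/20}$ with probability $1-e^{-\iota}/8$.

*The noise.* The variable $\sum_h\langle u,x_h\rangle^2f_{i,z_h}(s_{h+1})^2$ lies in $[0,H^2]$. By the definition of $\mathcal F$, its mean under $\tilde\theta$ is at most $1/m$. By (H1), its mean under $\theta$ is at most $2/m+2H^2\epsilon\le3/m$. This mean bounds the variance of $\sum_h\langle u,x_h\rangle\zeta_h$. So $\tilde\xi$ is centred with covariance $\preceq(3m/n)I$.

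By Bernstein's inequality, all coordinates of $\tilde\xi$ are $\lesssim\sqrt{m\iota/n}+mH^{3/2}\iota/n\lesssim\sqrt{m\iota/n}$ in absolute value, with probability $1-e^{-\iota}/8$. For $C_1$ large, these two facts say that the covariance is $\preceq\beta\Lambda^{-1}$, and that $\|\tilde\xi\|_\Lambda\le\beta/2$ with that probability.

*Conclusion.* On these events, (19) gives
$$\|\hat\theta-\theta-\tilde\xi\|_\Lambda\le\mathsf PK^{-1/20}\beta+\mathsf PK^{1/20}\|\theta\|_{A_1}\le\mathsf PK^{-1/20}.$$
Let $\xi$ be $\tilde\xi\,\mathbf 1\{\|\tilde\xi\|_\Lambda\le\beta/2\}$ minus its conditional mean. By Cauchy–Schwarz, this mean has $\Lambda$-norm at most $\sqrt{p\beta e^{-\iota}}\le\mathsf PK^{-1/2}$. Truncating and centring preserves the covariance bound, and $\|\xi\|_\Lambda\le\beta$. Define $\hat\theta'$ and $\xi'$ from the second batch in the same way. Properties (i) and (ii) follow, and the failure probabilities sum to at most $e^{-\iota}$. ∎

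## E Proof of the transfer regret for the estimator of the mean

Property (ii) holds for all training tasks except with probability $Ge^{-\iota}$. The exception contributes at most $N/K$ to $\mathrm{Mtr}$, which is below the last term of Theorem 5.2.

Give $G$-tuples of vectors the squared norm $\sum_g\|a_g\|^2_{\Omega_g}$. Let $\Pi$ be the orthogonal projection onto constant tuples. It maps $(\hat\theta_g)_g$ to $(\hat w)_g$. Hence
$$(\hat w-\theta_g)_g=(\Pi-I)(\theta_g-\mathbb E\theta)_g+\Pi(\xi_g)_g+\Pi(\hat\theta_g-\theta_g-\xi_g)_g .$$
We bound the squared norms of the three terms, using $\Omega_g\preceq NH^2I$ and $\Omega_g\preceq\Lambda_g$.

- The first has mean at most $GNH^2\kappa^2\mathrm{Var}$.
- Given all the $\mathcal H_g$, the second has mean $\operatorname{tr}\big[(\sum\Omega_g)^{-1}\sum\Omega_g\mathrm{Cov}(\xi_g)\Omega_g\big]\le\beta p$, by (i).
- The third is at most $GK^{-2/25}$ when (ii) holds.

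By (ii), (5) and (10), $|\hat w-\theta_g|_{\theta_g}\le\sqrt2\,\|\hat w-\theta_g\|_{\Omega_g}$. Lemma 4.1 then bounds the suboptimality of $\pi_{\hat w}$ on task $g$. By (1), the value of any policy changes by at most $H\|\theta-\theta_g\|$ when $\theta_g$ is replaced by the test task $\theta$. So for every $g$,
$$V_\theta^*-V_\theta^{\pi_{\hat w}}\lesssim\|\hat w-\theta_g\|_{\Omega_g}/\sqrt N+H\|\theta-\theta_g\| .$$
Average over $g$, take expectations using Jensen's inequality, and multiply by $NH$. This proves Theorem 5.2. ∎

## F Proof of the transfer regret for the cross-product estimator

Fix a candidate $\chi$. For a random task and its summary, put
$$\Omega=(\Lambda^{-1}+\Gamma)^{-1},\qquad a=\theta-w,\qquad\ell=\|a\|_\Omega^2,\qquad\mu_\chi=\mathbb E\min\{\ell,25\beta^2\}.$$

**Lemma F.1.** With probability at least $1-(G+1)e^{-\iota}$, every candidate satisfies
$$\mu_\chi/6+k\le\hat c_\chi\le2\mu_\chi+7k .$$

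*Proof.* Let $\tilde\ell=\min\{25\beta^2,(a+\xi)^\top\Omega(a+\xi')\}$. Since $\Omega\preceq\Lambda$, the product inside lies between $\ell-2\beta\sqrt\ell-\beta^2$ and $(\sqrt\ell+\beta)^2$.

*Remainders.* Under (ii), each summand of $\hat\mu_\chi$ is within $1$ of the corresponding $\tilde\ell$. Indeed, both equal $25\beta^2$ if $\sqrt\ell\ge10\beta$. Otherwise they differ by at most $22\beta K^{-1/25}+K^{-2/25}\le1$.

*Mean.* If $\sqrt\ell\le4\beta$, no clipping occurs and $\mathbb E[\tilde\ell|\mathcal H]=\ell$. Otherwise the product is at least $7\ell/16$, and Jensen's inequality gives $\mathbb E[\tilde\ell|\mathcal H]\le\min\{\ell,25\beta^2\}$. Hence
$$\mu_\chi/3\le\mathbb E\tilde\ell\le\mu_\chi .$$

*Variance.* Most of the noise is common to all candidates with the same $k$, and we separate it. By (i), any $\mathcal H$-measurable matrix $0\preceq S\preceq\Lambda$ satisfies
$$\mathbb E[(\xi^\top S\xi')^2\,|\,\mathcal H]\le\beta^2\operatorname{rank}S .$$
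Put $\Omega^0=(\Lambda^{-1}+\frac k{NH^2}I)^{-1}$ and $\zeta_k=\xi^\top\Omega^0\xi'$. Then $\zeta_k$ is centred, $|\zeta_k|\le\beta^2$ and $\mathbb E\zeta_k^2\le\beta^2p$. It does not depend on $w$ or $U$. Also $0\preceq\Omega^0-\Omega\preceq\Lambda$, and this difference has rank at most $k$.

If $\sqrt\ell\le4\beta$, then
$$\tilde\ell-\zeta_k=\ell+a^\top\Omega(\xi+\xi')-\xi^\top(\Omega^0-\Omega)\xi' .$$
Its conditional second moment is at most $\ell^2+2\beta\ell+\beta^2k$. In all cases $|\tilde\ell-\zeta_k|\le26\beta^2$, and if $\sqrt\ell>4\beta$ then $\min\{\ell,25\beta^2\}\ge16\beta^2$. Together,
$$\mathbb E(\tilde\ell-\zeta_k)^2\lesssim\beta^2(\mu_\chi+k).$$

*Union bound.* There are at most $e^{Ckp\iota}$ candidates with a given $k$. By Bernstein's inequality, the following holds for all candidates with probability $1-e^{-\iota}$. The average of $\tilde\ell-\zeta_k$ over the training tasks deviates from its mean by
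$$\lesssim\sqrt{\beta^2(\mu_\chi+k)\,kp\iota/G}+\beta^2kp\iota/G,$$
and the average of $\zeta_k$ has absolute value $\lesssim\sqrt{\beta^2p\iota/G}+\beta^2\iota/G$. For $G\ge C_4p^3\iota^3$, these two errors are at most $(\mu_\chi+k)/6$ and $1$. Hence $\mu_\chi/6-3k\le\hat\mu_\chi\le2\mu_\chi+3k$, which gives the claim. ∎

**Proof of Theorem 5.3.** Condition on training data for which Lemma F.1 holds, and let $\chi$ be the selected candidate. The failure events here and below contribute $O(1)$ to $\mathrm{Mtr}$.

For the analysis only, generate an independent summary of the test task. Given $\theta$, property (ii) holds with probability at least $1/2$. In that case $c(\theta)\le\ell$, by (10). Therefore
$$\mathbb E\min\{c(\theta),25\beta^2\}\le2\mu_\chi. \tag{20}$$

*Stage 1.* It costs at most $1$ if $n_0=1$, and $\lesssim p\iota^{3/2}\sqrt{n_0}\lesssim\iota\rho$ otherwise. If $n_0\ge N$, there are no further stages. Suppose $n_0<N$. Theorem 4.2 and Azuma's inequality give, with probability $1-2e^{-\iota}$,
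$$N|\hat v-V_\theta^*|\le CNp\iota^{3/2}/\sqrt{n_0}\le\Delta .$$

*Stages 2 and 3.* Let $\bar R$ be the maximal regret of the run of Algorithm 1, continued for $N$ episodes without interruption. If $\bar R<\Delta$, stage 2 is never interrupted and costs at most $\bar R$. In any case it costs at most $3\Delta+1$. Since $n_0<N$, we have $\rho\le p\sqrt{N\iota}$. So stage 3 costs at most $Cp\iota^{3/2}\sqrt N\le\Delta$, with probability $1-e^{-\iota}$. The two stages thus cost at most $4\min\{\bar R,\Delta\}+1$.

By Jensen's inequality and Theorem 4.2,
$$\mathbb E[\min\{\bar R,\Delta\}\,|\,\theta]\lesssim k\iota\rho+\tfrac N\rho\min\{c(\theta),25\beta^2\}.$$
Combining this with (20), Lemma F.1 and the choice of $\rho$,
$$\mathbb E\,\mathrm{Reg}_N\lesssim k\iota\rho+N\mu_\chi/\rho\lesssim\iota^{3/2}\sqrt{Nk\hat c_\chi}. \tag{21}$$

*Comparison with the oracle.* Fix $1\le k'\le p$. Let $U^*$ hold the top $k'$ principal directions of $\theta$. Let $\chi'=(k',w',U')$ be a candidate with $w'$ and $U'$ nearest to $\mathbb E\theta$ and $U^*$. Then
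$$\|(I-U'U'^\top)(\theta-w')\|\le\|(I-U^*U^{*\top})(\theta-\mathbb E\theta)\|+3/(H\sqrt N).$$
Using $\Omega\preceq\Gamma^{-1}$ and (15), we get $\mu_{\chi'}\lesssim1+NH^2\kappa^2\tau_{k'}/k'$. By the selection rule and Lemma F.1,
$$k\hat c_\chi\le k'\hat c_{\chi'}\lesssim k'^2+NH^2\kappa^2\tau_{k'} .$$
Insert this in (21) and multiply by $H$ to obtain $\mathrm{Mtr}\lesssim\iota^{3/2}\Phi_{k'}$. Since $\tau_p=0$, values $k'>p$ do not lower the minimum. ∎
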